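# Which Semi-Markov Switching Laws Admit Convex Design of Positive Linear Systems? Two Dichotomy Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the switching laws under which two standard design problems for positive linear systems remain tractable. Fix any irreducible semi-Markov process with finitely many modes. The first problem is to maximize the mean decay rate when the system matrices are symmetric and depend affinely on a parameter in a polytope. The decay rate is concave for all such systems in exactly two cases: no mode has a sojourn time with an exponential moment, or the process is reversible and its sojourn times are mixtures of exponential distributions. The same condition characterizes the environments in which faster symmetric exchange between phenotypes never raises the mean growth rate of a population. For every other process, the problem is NP-hard, even up to a constant additive error. The second problem is mean stabilization by a mode-dependent state feedback that keeps the closed loop positive. It is known to be a linear program under Markov switching. We prove that it is NP-hard for every process that is not Markov. In both hardness results, the state dimension is part of the input.

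## 1. Introduction

Three kinds of convex programs are commonly used to design positive linear systems. Posynomial parametrizations lead to geometric programs through Kingman's theorem [1]. Symmetric couplings lead to semidefinite programs [2]. State feedback leads to linear programs [3], also under Markov switching [4]. When sojourn times are not exponential, synthesis usually relies on sufficient conditions [5] or on approximations of the switching law [6]. It is natural to ask when this loss of exactness can be avoided.

Zhao, Ogura, and Sugimoto [7] answered this question for the first method. Using the stability criterion of [8], they proved that posynomial design stays convex for arbitrary bounded sojourn times, and they optimized antibiotic doses for a bet-hedging population [9]. Their assumption does not cover the rates at which individuals change phenotype, because these rates enter the diagonal with a negative sign. It does not cover general feedback gains either.

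In this paper, we answer the question for the other two methods and for every irreducible semi-Markov process with finitely many modes. Apart from a degenerate heavy-tailed case, symmetric design is always convex exactly when the process is reversible and its sojourn times are exponential mixtures. Otherwise it is NP-hard. For two modes with Weibull or gamma sojourn times, the boundary lies at shape parameter one. Positive state-feedback design is NP-hard for every process that is not Markov. In particular, both problems are NP-hard for each irreducible process with bounded sojourn times, the setting of [7].

The first classification also settles a question about populations. Karlin's reduction principle says that mixing reduces growth in a constant environment [10, 11]. It can fail in periodic environments [12]. We show that its mean version, for all symmetric exchange networks, holds in precisely the environments where symmetric design is convex.

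For reversible Markov switching, convexity and the reduction principle follow from Rayleigh's principle, and we regard this case as known. The closest other result we know is due to Altenberg [13]. For commuting reversible matrices in discrete time, he related the direction of the reduction principle to the signs of eigenvalues. NP-hardness of constrained feedback design goes back to [14], and obstructions to LMI reformulation are studied in [15]. These works do not classify switching laws. Our main step is to show that the reduction principle forces reflection positivity in the sense of Osterwalder and Schrader [16]. The feedback reduction uses Strotz's observation that non-exponential discounting reverses preferences [17].

Section 2 states the results and Section 3 proves them. Section 4 works out an example.

### Notations

A square matrix is Metzler if its off-diagonal entries are nonnegative. We write $\rho(\cdot)$ for the spectral radius and $\eta(\cdot)$ for the largest real part of an eigenvalue. The spectral norm is $\|\cdot\|$, and the maximum absolute column sum is $\|\cdot\|_1$. The symbols $\prec$ and $\preceq$ refer to the positive definite order. Other matrix inequalities are entrywise. The standard unit vectors are $e_j$, and $\mathbf 1$ is the vector of ones.

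## 2. Main results

Let $\sigma$ be a semi-Markov process on $\{1,\dots,N\}$, $N\ge2$. On entering mode $i$, it stays for a time in $dt\subset(0,\infty)$ and then moves to $j$ with probability $Q_{ij}(dt)$. Throughout, $Q_{ii}=0$, and the stochastic matrix $P$ with entries $p_{ij}=Q_{ij}((0,\infty))$ is irreducible. Let $\nu$ be its invariant distribution. The sojourn time $\tau_i$ in mode $i$ has law $F_i=\sum_jQ_{ij}$, and we set
$$\alpha_i=\sup\{a\ge0: E[e^{a\tau_i}]<\infty\}\in[0,\infty].$$
We assume neither densities nor boundedness. The process is *Markov* if $Q_{ij}(dt)=q_{ij}e^{-q_it}dt$ for all $i\ne j$.

For a tuple $A=(A_1,\dots,A_N)$ of $n\times n$ Metzler matrices, consider
$$\frac{dx}{dt}=A_{\sigma(t)}x(t).$$
Let $U(t,s)$ be its transition matrix. Let $E_i$ denote expectation when mode $i$ is entered at time $0$.

**Definition 1.** The *decay rate* is
$$\gamma(A)=-\max_i\limsup_{t\to\infty}\frac1t\log E_i\|U(t,0)\|.$$
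The system is *exponentially mean stable* if $\gamma(A)>0$.

We study the following problems. In complexity statements, $\sigma$ is fixed and the remaining data are rational inputs.

**Problem 2 (Symmetric tuning).** Let $\Theta$ be a nonempty polytope given by linear inequalities, which may include a budget. Let $A_i(\theta)$ be affine in $\theta$, and symmetric and Metzler on $\Theta$. Find $\gamma^\star=\max_{\theta\in\Theta}\gamma(A(\theta))$.

**Problem 3 (Positive state feedback).** Given Metzler matrices $A_i$ and real matrices $B_i$, decide whether there are gains $K_1,\dots,K_N$ such that the matrices $A_i+B_iK_i$ are Metzler and define an exponentially mean stable system.

The main example for Problem 2 is an *exchange system*
$$A_i=G_i-L(\omega),\qquad L(\omega)=\sum_{j<k}\omega_{jk}(e_j-e_k)(e_j-e_k)^\top, \tag{1}$$
with $G_i$ diagonal and $\omega_{jk}\ge0$. This is the bet-hedging model with growth rates $G_i$ in environment $i$ and symmetric phenotype switching rates $\omega_{jk}$. Exchange systems are exactly the tuples of symmetric Metzler matrices with a common off-diagonal part.

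**Definition 4.** The process $\sigma$ is *heavy-tailed* if $\alpha_i=0$ for every $i$. It is a *reversible exponential mixture* if, for all $i$ and $j$,
$$Q_{ij}=p_{ij}F_i,\qquad \nu_ip_{ij}=\nu_jp_{ji},\qquad \Pr(\tau_i>t)=\int e^{-rt}\,m_i(dr),$$
where $m_i$ is a probability measure on $(0,\infty)$.

**Theorem 5.** *The following statements are equivalent.*

*(a) For every $n$, $\gamma$ is concave on the tuples of symmetric Metzler $n\times n$ matrices.*

*(b) For every $n$ and all diagonal $G_1,\dots,G_N$, the decay rate of (1) is nondecreasing in each $\omega_{jk}$.*

*(c) The process $\sigma$ is heavy-tailed or is a reversible exponential mixture.*

Condition (c) is also the boundary of tractability.

**Theorem 6.** *(i) Suppose that (c) holds. Then Problem 2 is convex. It is a semidefinite program if $\sigma$ is heavy-tailed or all $m_i$ have finite support. For any fixed $R,\epsilon>0$, the value $\gamma^\star$ can be computed to within $\epsilon$ in polynomial time on instances with $\|A_i(\theta)\|\le R$ on $\Theta$.*

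*(ii) Suppose that (c) fails. Then there are $R,\epsilon>0$ for which it is NP-hard to distinguish $\gamma^\star>\epsilon$ from $\gamma^\star<-\epsilon$ on such instances. This holds even for exchange systems in which only the rates $\theta=\omega$ are tuned.*

For state feedback, the tractable class is smaller.

**Theorem 7.** *If $\sigma$ is Markov, then Problem 3 is a linear feasibility problem. Otherwise it is NP-hard.*

The first sentence of Theorem 7 is known [3, 4] and is included for comparison.

**Remark 8.** The kernel $Q$ need not be computable. The approximation algorithm and the reductions use only finitely many rational constants, which are independent of the instance.

## 3. Proof

### 3.1 A stability criterion

Put $\bar g(A)=\min_i(\alpha_i-\eta(A_i))$. For $g<\bar g(A)$, let $\mathcal A(A,g)$ be the nonnegative block matrix with blocks
$$[\mathcal A(A,g)]_{ji}=\int e^{(A_i+gI)t}\,Q_{ij}(dt).$$
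These integrals converge locally uniformly, also for nearby complex arguments, so $\mathcal A$ is analytic. The following lemma extends the criterion of [8] to unbounded sojourn times. It uses a renewal argument, as in [18].

**Lemma 9.** *(i) We have $\gamma(A)>g$ if and only if $g<\bar g(A)$ and $\rho(\mathcal A(A,g))<1$. (ii) If $g<\bar g(A)$ and $\rho(\mathcal A(A,g))=1$, then $\gamma(A)=g$. (iii) The function $\gamma$ is continuous.*

*Proof.* Let $X(t)$ have $(j,i)$-block $e^{gt}E_i[U(t,0);\sigma(t)=j]$, and let $\mathcal K(dt)$ have $(j,i)$-block $e^{(A_i+gI)t}Q_{ij}(dt)$. Let $H(t)$ be block diagonal with blocks $e^{(A_i+gI)t}\Pr(\tau_i>t)$. Splitting by the number of jumps gives
$$X=\sum_{k\ge0}H*\mathcal K^{*k}.$$
Under the two conditions in (i), $H$ is bounded and $\sum_k\mathcal A^k$ converges. Hence $X$ is bounded. Both conditions persist for slightly larger $g$, so $\gamma(A)>g$.

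Conversely, if $\gamma(A)>g$, then $X$ decays exponentially. Since $X\ge H$ and $\|e^{A_it}\|\ge e^{\eta(A_i)t}$, we get $g<\bar g(A)$. Also $\int X=(\int H)\sum_k\mathcal A^k$ is finite, and $\int H$ is nonnegative with positive diagonal. Hence $\rho(\mathcal A)<1$.

Every nonzero entry of $\mathcal A$ increases strictly with $g$. By (i), therefore, $\rho(\mathcal A(A,g))\le1$ implies $\gamma(A)\ge g$, and (ii) follows.

By (i), the set $\{\gamma>g\}$ is open. If $A$ is a limit of tuples with $\gamma\ge g$, then $\bar g(A)\ge g$ and $\rho(\mathcal A(A,g'))\le1$ for all $g'<g$. So $\gamma(A)\ge g$, which proves (iii). ∎

For symmetric matrices, $\|e^{A_it}\|=e^{\eta(A_i)t}$ gives
$$\gamma(A)\ge-\max_i\eta(A_i). \tag{2}$$

### 3.2 Proof that (c) implies (a) and (a) implies (b)

If $\sigma$ is heavy-tailed, then (2) and Lemma 9 give $\gamma(A)=-\max_i\eta(A_i)$. This is concave on symmetric tuples.

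Let $\sigma$ be a reversible exponential mixture. Then $\alpha_i$ is the infimum of the support of $m_i$. For $x<\alpha_i$, define
$$\phi_i(x)=\frac1{E[e^{x\tau_i}]}=\Big(\int(1-x/r)^{-1}\,m_i(dr)\Big)^{-1}.$$
Write $X_i=A_i+gI$, $\Phi=\operatorname{diag}(\phi_i(X_i)^{-1})$, and $S_{ij}=\sqrt{p_{ij}p_{ji}}$. With $D=\operatorname{diag}(\nu)$, reversibility gives $P^\top=D^{1/2}SD^{-1/2}$. Hence $\mathcal A=(P^\top\otimes I)\Phi$ is similar to the symmetric matrix $\Phi^{1/2}(S\otimes I)\Phi^{1/2}$. Since $\mathcal A$ is nonnegative, its spectral radius is its largest eigenvalue. By Lemma 9,
$$\gamma(A)>g\iff X_i\prec\alpha_iI\ \text{ for all } i,\ \text{ and }\ \operatorname{diag}(\phi_i(X_i))\succ S\otimes I. \tag{3}$$

For $X\prec\alpha_iI$, we have the variational formula for parallel sums [19]:
$$v^\top\phi_i(X)v=\min\Big\{\int y(r)^\top(I-X/r)\,y(r)\,m_i(dr):\ \int y\,dm_i=v\Big\}. \tag{4}$$
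To check it, put $B=I-X/r\succ0$ and $u=\phi_i(X)v$, and integrate $y^\top By\ge2u^\top y-u^\top B^{-1}u$. Equality holds for $y=B^{-1}u$.

By (4), $v^\top\phi_i(X)v$ is concave in $X$. So (3) defines a convex set of pairs $(A,g)$, and (a) follows.

Now assume (a), and let $b=e_j-e_k$. The function $z\mapsto\gamma((A_i-zbb^\top)_i)$ is concave on $[0,\infty)$, and it is bounded below by (2). It is therefore nondecreasing. This is (b).

### 3.3 Proof that (b) implies (c)

We first treat the case where all $\alpha_i>0$. This restriction is removed at the end of the subsection.

Let $(T_t\sigma)(s)=\sigma(t+s)$ and $\check\sigma(s)=\sigma(-s)$. Values at jump instants are immaterial. For a function $f$ of the path, put $\check f(\sigma)=f(\check\sigma)$.

Let $E^0$ refer to the two-sided process that jumps at time $0$ and has a stationary sequence of modes and sojourn times. Let $t_1$ be its next jump time, and put $\bar\tau=E^0[t_1]$. The formula
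$$E_\pi[f]=\bar\tau^{-1}E^0\int_0^{t_1}f(T_t\sigma)\,dt \tag{5}$$
defines the time-stationary law $\pi$. It is ergodic because $P$ is irreducible; see [20, Chapter 1].

A *probe* is an exchange system $A$ with all $A_i\prec0$, together with a vector $c\ge0$. Its *output* is
$$y(\sigma)=\int_{-\infty}^0U(0,s)\,c\,ds.$$
This is a bounded function of the past of $\sigma$, and $t\mapsto y(T_t\sigma)$ solves $\dot y=A_{\sigma(t)}y+c$. Since the $A_i$ are symmetric,
$$\check y(\sigma)=\int_0^\infty U(t,0)^\top c\,dt. \tag{6}$$
The next lemma shows that decay rates determine the mean of $c^\top y$.

**Lemma 10.** *For a probe $(A,c)$, define the exchange system*
$$A_i^\varepsilon=\begin{bmatrix}0&\sqrt\varepsilon\,c^\top\\ \sqrt\varepsilon\,c&A_i\end{bmatrix}.$$
*Then $\gamma(A^\varepsilon)=-\varepsilon E_\pi[c^\top y]+O(\varepsilon^2)$ as $\varepsilon\downarrow0$.*

*Proof.* A diagonal similarity turns $A_i^\varepsilon$ into
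$$\tilde A_i^\varepsilon=\begin{bmatrix}0&\varepsilon c^\top\\ c&A_i\end{bmatrix}.$$
We have $\bar g(\tilde A^0)=\min_i\alpha_i>0$. After reordering, $\mathcal A(\tilde A^0,0)$ is block triangular with diagonal blocks $P^\top$ and $\mathcal A(A,0)$. The latter has spectral radius below one, by (2) and Lemma 9. So the spectral radius of $\mathcal A(\tilde A^0,0)$ is $1$, and it is a simple eigenvalue.

Let $e_0$ be the unit vector of the added coordinate. Left and right eigenvectors have the blocks
$$l_i=e_0,\qquad r_i=E^0\Big[\begin{bmatrix}1\\y\end{bmatrix};\ \sigma(0)=i\Big],$$
and $l^\top r=1$. The claim for $l$ follows from $e_0^\top\tilde A_i^0=0$. For $r$, note that $(1,y(T_t\sigma))$ solves the system $\tilde A^0$. Given $\sigma(0)$, the pair $(t_1,\sigma(t_1))$ is independent of the past. Hence $(\mathcal Ar)_j=E^0[(1,y(T_{t_1}\sigma));\sigma(t_1)=j]$, which equals $r_j$ by stationarity.

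For small $\varepsilon\ge0$ and $|g|$, the spectral radius of $\mathcal A(\tilde A^\varepsilon,g)$ is an eigenvalue near $1$. It therefore equals the analytic continuation of the simple eigenvalue. At $\varepsilon=0$,
$$e_0^\top\partial_\varepsilon e^{\tilde A_i^\varepsilon t}=\int_0^t[\,0\ \ c^\top]\,e^{\tilde A_i^0s}\,ds.$$
So the partial derivatives of this eigenvalue at $(0,0)$ are
$$l^\top(\partial_g\mathcal A)r=\bar\tau,\qquad l^\top(\partial_\varepsilon\mathcal A)r=E^0\int_0^{t_1}c^\top y(T_s\sigma)\,ds=\bar\tau E_\pi[c^\top y].$$
The implicit function theorem and Lemma 9(ii) finish the proof. ∎

**Lemma 11 (Reflection positivity).** *If (b) holds, then*
$$E_\pi[f\check f]\ge0 \tag{7}$$
*for every bounded real measurable function $f$ of the past $(\sigma(t))_{t\le0}$.*

*Proof.* We first prove (7) for the difference of two entries of an output. Fix a probe $(A,c)$ and $b=e_j-e_k$. For $z\ge0$, let $y^z$ be the output of the probe with matrices $A_i-zbb^\top$. Property (b), applied to $A^\varepsilon$, and Lemma 10 give
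$$E_\pi[c^\top y^z]\le E_\pi[c^\top y].$$
Variation of constants gives
$$y(\sigma)-y^z(\sigma)=z\int_{-\infty}^0U(0,s)\,bb^\top y^z(T_s\sigma)\,ds.$$
In particular, $y^z\to y$ uniformly as $z\downarrow0$. Multiply by $c^\top/z$, take expectations, and let $z\downarrow0$. By stationarity and (6),
$$0\le\int_0^\infty E_\pi\big[c^\top U(t,0)b\;b^\top y\big]\,dt=E_\pi\big[(b^\top\check y)(b^\top y)\big].$$

It remains to show that such differences are dense. We do not yet know that $\pi$ equals its reflection $\check\pi$, so we work with $\pi'=(\pi+\check\pi)/2$. Let $\mathcal H$ be the space of real functions of the past in $L^2(\pi')$. The form $E_\pi[f\check f]=E_{\pi'}[f\check f]$ is continuous on $\mathcal H$. The delays $f\mapsto f\circ T_{-t}$ are isometries of $\mathcal H$. They are strongly continuous in $t\ge0$, as one checks on cylinder functions.

Let $\mathcal C$ be the closure in $\mathcal H$ of the set of all entries of outputs. A direct sum of probes is a probe, so (7) holds on $\mathcal C-\mathcal C$. The set $\mathcal C$ contains the constant $1$ and is closed under multiplication by nonnegative scalars.

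For a positive vector $v\in\mathbb R^N$, define a bounded operator on $\mathcal H$ by
$$(J_vf)(\sigma)=\int_0^\infty\exp\Big(-\int_{-t}^0v_{\sigma(s)}\,ds\Big)f(T_{-t}\sigma)\,dt.$$
We claim that $J_v(f_1+f_2)\in\mathcal C$ for $f_1,f_2\in\mathcal C$. By continuity, we may assume that $f_1=y_j$ and $f_2=y_k$ are distinct entries of one output. Add a coordinate with diagonal entry $-v_i$ in mode $i$, and join it symmetrically to $j$ and $k$ by entries $\delta$. Replace $c$ by $(c/\delta,0)$. For small $\delta>0$ this is a probe. Its old entries are $\delta^{-1}(y+O(\delta))$, uniformly in $\sigma$. Its new entry is therefore $J_v(y_j+y_k)+O(\delta)$, which proves the claim.

We have the following limits in $\mathcal H$:
$$\lim_{\kappa\to\infty}\kappa J_{\kappa v}f=\frac f{v_{\sigma(0)}},\qquad \lim_{m\to\infty}\Big(\frac mtJ_{(m/t)\mathbf 1}\Big)^mf=f\circ T_{-t}\quad(t>0).$$
For the first, rescale the integration variable by $\kappa$. Then use strong continuity and the fact that $\sigma$ is almost surely constant near $0$. In the second, the operator averages delays against Erlang laws that concentrate at $t$.

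Thus $\mathcal C$ is closed under addition, under multiplication by positive functions of $\sigma(0)$, and under delays. It contains every finite product $\prod_kh_k(\sigma(-s_k))$ with $h_k>0$ and $s_k\ge0$. These products span a dense subspace of $\mathcal H$, and that subspace lies in $\mathcal C-\mathcal C$. ∎

**Lemma 12.** *If (7) holds for all bounded real functions of the past, then $\sigma$ is a reversible exponential mixture.*

*Proof.* Apply (7) to $T^{-1}\int_0^Tf\circ T_{-t}\,dt$, whose reflection is $T^{-1}\int_0^T\check f\circ T_t\,dt$. The ergodic theorem gives $E_\pi[f]\,E_\pi[\check f]\ge0$. This also holds with $f-a$ in place of $f$ for every constant $a$. Hence $E_\pi[f]=E_\pi[\check f]$. The stationary laws $\pi$ and $\check\pi$ agree on the past, so they are equal.

The consequences for the kernel are known [21], and we recall the argument. Consider sojourns in $i$ that come from $k$, last a time in $dt$, and lead to $j$. They occur at rate $\bar\tau^{-1}\nu_kp_{ki}Q_{ij}(dt)$. Reflection interchanges $j$ and $k$, so
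$$\nu_kp_{ki}Q_{ij}=\nu_jp_{ji}Q_{ik}.$$
Summing over $k$ gives $\nu_iQ_{ij}=\nu_jp_{ji}F_i$. Hence $\nu_ip_{ij}=\nu_jp_{ji}$ and $Q_{ij}=p_{ij}F_i$.

By (5),
$$\Gamma(t):=\pi(\sigma=i\text{ on }[0,t])=\frac{\nu_i}{\bar\tau}\int_t^\infty\Pr(\tau_i>u)\,du.$$
Apply (7) to $f=\sum_k\xi_k1\{\sigma=i\text{ on }[-s_k,0]\}$. This gives
$$\sum_{k,l}\xi_k\xi_l\,\Gamma(s_k+s_l)\ge0$$
for all real $\xi_k$ and all $s_k\ge0$. By the Bernstein–Widder theorem [22, Section 4.4], a bounded continuous function on $[0,\infty)$ with this property is the Laplace transform of a finite positive measure on $[0,\infty)$. Taking right derivatives gives $\Pr(\tau_i>t)=\int e^{-rt}m_i(dr)$ for $t>0$, with $m_i$ a positive measure on $(0,\infty)$. Letting $t\downarrow0$ shows that $m_i$ has mass one. ∎

We now remove the restriction on the $\alpha_i$. Suppose that (b) holds and that $\sigma$ is not heavy-tailed, say $\alpha_1>0$. Fix $a_1\in(-\alpha_1,0)$, put $a_2=\dots=a_N=a\ge0$, and consider the irreducible matrix with entries $\int e^{-a_it}Q_{ij}(dt)$. Its spectral radius exceeds one at $a=0$. As $a\to\infty$, the matrix tends to a nilpotent one, because $Q_{11}=0$.

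Choose $a>0$ so that the spectral radius is one, and let $h>0$ be the right Perron vector. Then
$$\tilde Q_{ij}(dt)=\frac{h_j}{h_i}e^{-a_it}Q_{ij}(dt)$$
is an irreducible semi-Markov kernel with $\tilde\alpha_i=\alpha_i+a_i>0$. By Lemma 9, its decay rate is $\tilde\gamma(A)=\gamma((A_i-a_iI)_i)$. So it satisfies (b), and Lemmas 11 and 12 show that it is a reversible exponential mixture.

It follows that $Q_{ij}(dt)=(h_i/h_j)\tilde p_{ij}e^{a_it}\tilde F_i(dt)$. The number $d_i=\int e^{a_it}\tilde F_i(dt)$ is finite, so $\tilde m_i$ is concentrated on $r>a_i$. Hence $Q_{ij}=p_{ij}F_i$, where $F_i$ is a mixture of exponential laws with rates $r-a_i$. Finally,
$$\frac{\tilde\nu_i}{d_ih_i^2}\,p_{ij}=\frac{\tilde\nu_i\tilde p_{ij}}{h_ih_j}$$
is symmetric in $i$ and $j$, so $P$ is reversible. This completes the proof of Theorem 5. ∎

### 3.4 Proof of Theorem 6

**Part (i).** Convexity follows from Theorem 5. In the heavy-tailed case, we maximize $g$ subject to $A_i(\theta)+gI\preceq0$.

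Suppose that $m_i$ has finitely many atoms $r_{ik}$ with masses $m_{ik}$. By (3) and (4), $\gamma(A(\theta))>g$ holds exactly when the quadratic form
$$\sum_{i,k}m_{ik}\,y_{ik}^\top\Big(I-\frac{A_i(\theta)+gI}{r_{ik}}\Big)y_{ik}-\sum_{i,j}S_{ij}\,\bar y_i^\top\bar y_j,\qquad \bar y_i=\sum_km_{ik}y_{ik}, \tag{8}$$
is positive definite. Here the condition $X_i\prec\alpha_iI$ is implied, because $S_{ii}=0$. This is a linear matrix inequality in $(\theta,g)$.

For general mixtures, we may assume that $R$ is an integer. Fix rationals $\delta\in(0,1)$ and $\beta_i\in(\alpha_i-\delta,\alpha_i)$. The function $\phi_i$ is continuous and strictly decreasing. So there is $\delta'>0$ such that, for all $i$,
$$\phi_i(x-\delta)\ge\phi_i(x)+3\delta'\quad\text{for } x\in[-2R-3,\beta_i].$$
Approximate $m_i$ by a finitely supported probability measure with rational masses and rational atoms above $\alpha_i$. Do this so that the resulting function $\hat\phi_i$ is within $\delta'$ of $\phi_i$ on that interval. This is possible because the functions $r\mapsto r/(r-x)$ involved are uniformly bounded and equicontinuous on $[\alpha_i,\infty]$. Choose a rational symmetric $\hat S$ with $\|\hat S-S\|<\delta'$.

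Now maximize $g\in[-R-3,R]$ over $\theta\in\Theta$, subject to
$$X_i\preceq\beta_iI,\qquad\operatorname{diag}(\hat\phi_i(X_i))\succeq\hat S\otimes I.$$
As in (8), this is a rational semidefinite program of polynomial size.

If $(\theta,g)$ is feasible, then $\phi_i(X_i-\delta I)\succeq\hat\phi_i(X_i)+2\delta'I$. So (3) gives $\gamma(A(\theta))>g-\delta$. Conversely, let $-R-3\le g\le\gamma(A(\theta))-3\delta$. Applying (3) at $g+2\delta$ gives $X_i+\delta I\prec\beta_iI$. Hence $\hat\phi_i(X_i)\succeq\phi_i(X_i+\delta I)+2\delta'I$, and (3) at $g+\delta$ shows that $(\theta,g)$ is feasible. The optimal value is thus within $3\delta$ of $\gamma^\star$.

Since $|\gamma|\le R$, the bounded feasible set contains $\Theta\times[-R-3,-R-3\delta]$. Working in the affine hull of $\Theta$, the ellipsoid method [23] finds the optimal value to within $\delta$ in polynomial time. The same method handles the heavy-tailed case. It remains to take $4\delta\le\epsilon$.

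**Part (ii).** By Theorem 5, (b) fails. So there are an exchange system $A$, a vector $b=e_j-e_k$, and $z_1>0$ such that
$$\chi(z)=\gamma((A_i-zbb^\top)_i)$$
satisfies $\chi(z_1)<\chi(0)$. By continuity, we may take $A$ rational. Choose a rational $\mu>0$ with $\chi(z_1)+\mu z_1<\chi(0)$. Since $\chi$ is bounded below, some $z_2>z_1$ satisfies $\chi(z_2)+\mu z_2>\chi(0)$.

Define
$$C_i(z)=I_2\otimes(A_i-zbb^\top)+\begin{bmatrix}-\mu z&\mu z\\ \mu z&-\mu z-\kappa\end{bmatrix}\otimes I.$$
This has the form (1), with $G_i$ independent of $z$ and $\omega$ affine in $z$. Its transition matrix is a Kronecker product, so its decay rate is
$$\psi(z)=\chi(z)+\mu z+\kappa/2-\sqrt{\mu^2z^2+\kappa^2/4}.$$
For a large rational $\kappa$, there is $\lambda$ with $\psi(z_1)<\lambda<\min\{\psi(0),\psi(z_2)\}$.

Take the component of $\{\psi<\lambda\}$ that contains $z_1$. At its endpoints $\psi=\lambda$, and the maximum of $\psi$ on its closed middle third is smaller than $\lambda$. Move the endpoints to nearby rationals and rescale the interval to $[0,1]$. Then add a suitable rational multiple of $I$ to every $G_i$. Keeping the notation, we obtain $\epsilon>0$ with
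$$\psi(0)>\epsilon,\qquad\psi(1)>\epsilon,\qquad\psi<-\epsilon\ \text{ on }[1/3,2/3].$$

Consider a 3-SAT formula with $m$ variables and three literals per clause. For $\xi\in[0,1]^m$, form the direct sum of $C(\xi_1),\dots,C(\xi_m)$. Its norm is bounded independently of $m$, and its decay rate is $\min_r\psi(\xi_r)$. Give the $r$th variable the value $\xi_r$ and its negation the value $1-\xi_r$. Require the values in each clause to sum to at least one. These constraints define a polytope of rates, which is nonempty because $\xi=\mathbf 1/2$ is feasible.

A satisfying assignment gives a decay rate above $\epsilon$. Conversely, suppose that a feasible $\xi$ has decay rate at least $-\epsilon$. Then no $\xi_r$ lies in $[1/3,2/3]$. Every clause has a literal of value at least $1/3$, and hence above $2/3$. Rounding $\xi$ satisfies the formula. So unsatisfiable formulas have $\gamma^\star<-\epsilon$. ∎

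### 3.5 Proof of Theorem 7

If $\sigma$ is Markov, the vectors $E[x(t);\sigma(t)=i]$ obey a time-invariant Metzler system. Hence Problem 3 is solvable exactly when there are vectors $v_i>0$ and matrices $Y_i$ such that each $A_i\operatorname{diag}(v_i)+B_iY_i$ is Metzler and
$$A_iv_i+B_iY_i\mathbf 1-q_iv_i+\sum_{j\ne i}q_{ji}v_j<0.$$
The gains are $K_i=Y_i\operatorname{diag}(v_i)^{-1}$.

Suppose that $\sigma$ is not Markov. For a graph with at least one edge, let $\mathrm{mc}$ be the largest fraction of its edges in a cut. There are constants $0<c_0<c_1\le1$ for which it is NP-hard to distinguish $\mathrm{mc}\ge c_1$ from $\mathrm{mc}\le c_0$ [24, 25]. We reduce this problem to Problem 3.

*Step 1: a reversal of preference.* For some mode, say $1$, the measures $Q_{1j}$ are not all multiples of one exponential law. Choose $\mathcal J$ to consist of one index for which $Q_{1j}$ is nonzero and not exponential, or of two indices with different exponential rates. Let $\zeta$ be the first time at which mode $1$ is entered. For $j\neq1$, put $d_j=E_j[e^{-\zeta}]\in(0,1)$, and define
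$$W=\sum_{j\in\mathcal J}d_jQ_{1j},\qquad w_k=\int\frac{t^k}{k!}e^{-t}\,W(dt)>0.$$
Then $W$ is not a multiple of an exponential law, and
$$\sum_{k\ge0}w_kz^k=\int e^{-(1-z)t}\,W(dt)\qquad(|z|<1).$$

Suppose that $w_{k+1}/w_k$ equals a constant $\lambda$ for all $k\ge2$. Then the left side is a polynomial plus a multiple of $1/(1-\lambda z)$. The right side is analytic for $\operatorname{Re}z<1$ and tends to zero as $z\to-\infty$. So the polynomial vanishes and $W$ is exponential, a contradiction.

We may therefore fix $k\ge2$ and a rational $q$ strictly between $w_k/w_{k+1}$ and $w_{k+1}/w_{k+2}$. For $z,y\in[0,1]$, set
$$f(z,y)=(1-z)\big[(1-y)w_k+qy\,w_{k+1}\big]+z\big[(1-y)w_{k+1}+qy\,w_{k+2}\big].$$
The slope in $y$ has opposite signs at $z=0$ and $z=1$. Hence $\varphi(z)=\min_yf(z,y)$ is positive and concave, and it is not affine. In particular,
$$\Delta:=\varphi(1/2)-\frac{\varphi(0)+\varphi(1)}2>0.$$

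*Step 2: mode 1.* Introduce a variable $\xi_r\in[0,1]$ for each vertex of the graph. For each of the $m$ ordered pairs $e=(r,s)$ of adjacent vertices, introduce a variable $y_e\in[0,1]$ and put $z_e=(1+\xi_r-\xi_s)/2$. Build an acyclic network with nodes $a$, $u_e$, $v_e$, $b_0,\dots,b_{k-1}$ and the following arcs.

| Arc | Weight |
|---|---|
| $a\to v_e$ | $(1-z_e)/m$ |
| $a\to u_e$ | $z_e/m$ |
| $u_e\to v_e$ | $1$ |
| $v_e\to b_{k-2}$ | $1-y_e$ |
| $v_e\to b_{k-1}$ | $qy_e$ |
| $b_l\to b_{l-1}$, $1\le l<k$ | $1$ |

Call $a$ the *owner* of each $\xi_r$, and $v_e$ the owner of $y_e$. Let $M$ be the number of variables. For each variable $\vartheta$, add four nodes without outgoing arcs. The owner $o(\vartheta)$ sends weight $\vartheta/M$ to two of them and weight $(1-\vartheta)/M$ to the other two.

Let $Z$ be the weight matrix, whose column $s$ lists the arcs leaving node $s$. Then $Z^{k+3}=0$ and $\|Z\|_1\le q+3$. Each variable appears only in its owner's column, so
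$$Z=Z_0+\sum_\vartheta\vartheta\,B^{\vartheta}e_{o(\vartheta)}^\top$$
for certain vectors $B^\vartheta$. Let $A_1=Z_0-I$, and let $B_1$ have the columns $B^\vartheta$.

Suppose that $A_1+B_1K$ is Metzler. In any column $s$, at least one node from each of the two pairs added for $\vartheta$ gives an off-diagonal entry. These entries force $0\le K_{\vartheta s}\le1\{s=o(\vartheta)\}$. So the admissible closed-loop matrices are exactly the matrices $Z-I$ with all variables in $[0,1]$.

Counting paths from $a$ to $b_0$ gives
$$V:=\sum_lw_l\,[Z^l]_{b_0a}=\frac1m\sum_ef(z_e,y_e).$$
Its minimum over $y$ is concave in $\xi$, and is therefore minimized at a $0$–$1$ vector. Consequently,
$$\min V=\varphi(1/2)-\Delta\cdot\mathrm{mc}. \tag{9}$$

*Step 3: the other modes.* For $j\ne1$, let $B_j=0$ and
$$A_j=-I+\kappa(\Pi_j-I),\qquad\Pi_j=e_a\big(e_a+\beta\,1\{j\in\mathcal J\}\,e_{b_0}\big)^\top.$$
The rational constants $\beta,\kappa>0$ are chosen below. We have $\Pi_l\Pi_j=\Pi_j$ and
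$$e^te^{A_jt}=(1-e^{-\kappa t})\Pi_j+e^{-\kappa t}I.$$
So, before mode $1$ is entered, $e^tU(t,0)$ is a convex combination of $I$ and the $\Pi_l$. Separating the first sojourn shows that $D_j=E_j[U(\zeta,0)]$ satisfies
$$\|D_j-d_j\Pi_j\|_1\le2(1+\beta)E[e^{-\kappa\tau_j}]. \tag{10}$$

All closed-loop matrices have $\eta=-1$. By Lemma 9, stability is equivalent to $\rho(\mathcal A)<1$ at $g=0$. The principal submatrix of $\mathcal A$ for the modes $2,\dots,N$ has spectral radius below one. Indeed, the products above are bounded and mode $1$ is reached almost surely. By the Schur complement criterion for M-matrices [26], stability is then equivalent to $\rho(\mathcal M)<1$, where
$$\mathcal M=\sum_{j\ne1}D_j\int e^{(Z-I)t}\,Q_{1j}(dt).$$

Let $\mathcal M_\infty$ be the same sum with $d_j\Pi_j$ in place of $D_j$. For fixed $\beta$, its norm $\|\mathcal M_\infty\|_1$ is bounded over all graphs and all values of the variables. By (10), $\|\mathcal M-\mathcal M_\infty\|_1\to0$ as $\kappa\to\infty$, with the same uniformity. Only row $a$ of $\mathcal M_\infty$ is nonzero, and
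$$[\mathcal M_\infty]_{aa}=\mu+\beta V,\qquad\mu=\sum_{j\ne1}d_j\int e^{-t}\,Q_{1j}(dt)<1.$$
Hence $\mathcal M_\infty^p=(\mu+\beta V)^{p-1}\mathcal M_\infty$ for all $p\ge1$.

*Step 4: the constants.* Since $0<\varphi(1/2)-\Delta c_1<\varphi(1/2)-\Delta c_0$, we can choose a rational $\beta>0$ and $\delta>0$ with
$$\mu+\beta\big(\varphi(1/2)-\Delta c_1\big)<1-\delta,\qquad\mu+\beta\big(\varphi(1/2)-\Delta c_0\big)>1+\delta.$$
Next choose $p$ such that $(1-\delta)^{p-1}\|\mathcal M_\infty\|_1<1/2$ always holds. Finally choose $\kappa$ such that $\|\mathcal M-\mathcal M_\infty\|_1<\delta$ and $\|\mathcal M^p-\mathcal M_\infty^p\|_1<1/2$ always hold. These constants do not depend on the graph, so the construction takes polynomial time.

If $\mathrm{mc}\ge c_1$, then by (9) some admissible gain gives $\|\mathcal M^p\|_1<1$, and this gain is stabilizing. If $\mathrm{mc}\le c_0$, then every admissible gain gives $\rho(\mathcal M)\ge\mathcal M_{aa}>1$. ∎

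## 4. Numerical example

Consider a bet-hedging population in two alternating environments. The first two requirements for a reversible exponential mixture then hold automatically. A Weibull or gamma law is an exponential mixture exactly when its shape parameter is at most one, and it has an exponential moment when the shape exceeds one. Theorems 6 and 7 give the following classification.

| Sojourn times | Problem 2 | Problem 3 |
|---|---|---|
| Both exponential | semidefinite program | linear program |
| Weibull or gamma, both shapes $\le1$, not both $1$ | convex | NP-hard |
| Weibull or gamma, some shape $>1$ | NP-hard | NP-hard |
| At least one bounded | NP-hard | NP-hard |

Two Weibull laws with shapes below one fall in the degenerate heavy-tailed case. Gamma laws never do.

The loss of concavity can be seen with two phenotypes. For $a>0$, let $G_1=-G_2=\operatorname{diag}(\sinh a,-\sinh a)$, and let $\omega$ be the exchange rate. Let both sojourn times be gamma with shape $k$ and rate one. Put
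$$u=1-\gamma+\omega,\qquad\Omega=\sqrt{\sinh^2a+\omega^2}.$$
By symmetry, $\rho(\mathcal A)$ is the spectral radius of $(I-A_1-\gamma I)^{-k}$ with its two rows interchanged. Computing the trace and determinant of this matrix turns Lemma 9(ii) into
$$(u^2-\Omega^2)^k-\frac\omega\Omega\big[(u+\Omega)^k-(u-\Omega)^k\big]=1,\qquad u>\Omega.$$

For $k=1$, the solution is $\gamma=1+\omega-\sqrt{(1+\omega)^2+\sinh^2a}$, which is increasing and concave in $\omega$. For general $k$, we have $u=\cosh a$ at $\omega=0$, and implicit differentiation gives
$$\frac{d\gamma}{d\omega}\Big|_{\omega=0}=1-\frac{2\sinh ka}{k\sinh2a}.$$
For $a=\log2$, this derivative equals $1/5$, $0$, and $-2/5$ at $k=1$, $2$, and $3$, respectively. It is negative for every $k>2$. In that range, slow exchange raises the mean growth rate, and $\gamma$ cannot be concave because it is bounded below. For $1<k\le2$ this derivative does not reveal a failure, but Theorem 5 guarantees one in some exchange system.

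## 5. Conclusion

We classified all irreducible semi-Markov laws with finitely many modes for two mean-stability design problems. Outside the heavy-tailed case, symmetric tuning is convex for reversible exponential mixtures and NP-hard for all other laws. Positive state feedback is a linear program for Markov switching and NP-hard for all other laws. Unless P = NP, polynomial-time design conditions cannot be exact on the hard side of either classification.

The reductions use a growing state dimension, and the one for Problem 2 uses general linear constraints. We have not settled fixed dimension, rates limited only by intervals and a single budget, or the almost sure decay rate.
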